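\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\def\ZZ{\mathbf{Z}}
\def\WW{\mathbf{W}}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\qq{\mathbf{q}}
\def\uu{\mathbf{u}}
\def\PP{\mathbf{P}}
\def\MM{\mathcal{M}}
\def\E{\mathrm{E}}
\def\HH{\mathrm{H}}
\def\Fb{\bar F_0}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf Sharp Dimension Thresholds and Rates for Extreme-Value Limits of Additive Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive factor models with a truncated common factor lead to asymmetric extreme-value distributions intended for high-dimensional data. Their limits have been derived with the dimension $d$ held fixed and without error bounds. We let $d$ grow with the block size $n$ and ask when the copula of the componentwise maxima is close to its limit in Kolmogorov distance, uniformly over the correlation matrix of the Gaussian part. For any long-tailed or exponential-tailed factor, we give conditions that are necessary and sufficient for all regularly growing dimensions. We also determine the worst-case error for the three standard factors. For Pareto and heavy-tailed Weibull factors it has order $\min\{1,n^{-1}+h_n\sqrt{\log d}\}$, where $h_n$ is the hazard rate of the factor at its $(1-1/n)$-quantile. For a unit exponential factor it equals $2e^{-2}/n+O(n^{-2})$ over all dimensions at once, provided the truncation variables are independent of the Gaussian noise or common to all components. Under arbitrary dependence, the error vanishes if and only if $\log n-a\sqrt{2\log d}\to\infty$, where $a$ bounds the scale of the noise. The main tool is a reverse H\"older inequality for Gaussian maxima over a dependent random index set.
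\end{abstract}

\section{Introduction}

Environmental and financial risks are often assessed from extremes recorded on many variables at once. The usual practice is to replace the unknown dependence structure of the maxima by an extreme-value (EV) copula. This is justified by a limit theorem in which the block size grows and the number of variables does not, although in applications the two are often comparable.

Factor models are a convenient source of such copulas. \citet{KHG} added a common factor to a Gaussian vector, and an exponential factor then gives the distribution of \citet{HR} in the limit \citep{KJLG}. \citet{KB} obtained permutation asymmetry by letting a second Gaussian vector switch the factor on or off in each component. They derived a limit of the type of \citet{MO} for a class of heavy-tailed factors. For an exponential factor they derived skewed H\"usler--Reiss limits, in dimension two for a general correlation matrix and in dimension $d$ for two special structures. Related constructions are studied by \citet{K26} and \citet{DGO}. In fixed dimension, limits of this kind can be obtained from the lemma of \citet{Breiman}; see \citet{HD}, \citet{EOW} and, for a total variation version, \citet{BS}.

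Rates and stronger modes of convergence for multivariate maxima are also available in fixed dimension \citep{OR,dHP,FPR}. \citet{Hashorva} bounds the distance between two max-stable laws, in some cases without an explicit dimension factor, and \citet{BCEV} study the estimation of many low-dimensional tail dependence functions simultaneously. To our knowledge, no existing result says how large the dimension of a factor model may be before its joint EV approximation fails. For sums, the corresponding question is the subject of the high-dimensional central limit theorem \citep{CCK}, whose formulation we borrow.

Here we answer this question for the model of \citet{KB}. Their limit theorems are extended to growing dimension, arbitrary correlation matrices and all long-tailed or exponential-tailed factors, and the convergence is made uniform. Explicit examples show that the conditions are necessary and that the rates are attained. Two findings have no counterpart in fixed dimension. Without truncation, only asymptotically exponential factors give an approximation that is free of the dimension. With truncation, dependence between the two Gaussian vectors can destroy this property, and it does so at a sharp threshold.

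Section~\ref{sec:background} introduces the model and the approximation error. Section~\ref{sec:main} states the conditions for uniform convergence and the rates, and Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are collected in Appendix~\ref{sec:appx}.

\section{Background}
\label{sec:background}

\subsection{The additive factor model}

Let $\ZZ$ and $\ZZ^*$ be jointly normal $d$-dimensional vectors with standard margins and a joint correlation matrix $\PP$, which may be singular. Let $V_0$ be independent of them. The model of \citet{KB} is
\begin{equation}
\label{eq:model}
X_i=Z_i+\alpha_i^{-1}V_0\,\mathbf 1(Z_i^*>c_i),\qquad i=1,\ldots,d,
\end{equation}
with $\alpha_i>0$ and $c_i\in[-\infty,\infty)$. Put
$$
W_i=\alpha_iZ_i,\qquad B_i=\mathbf 1(Z_i^*>c_i),\qquad Y_i=\alpha_iX_i=W_i+V_0B_i .
$$
The $Y_i$ have continuous distributions, and they have the same copula $C$ as the $X_i$.

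We assume throughout that $\Fb(t)=\Pr(V_0>t)$ is continuous and positive and that, for some $\gamma\in[0,\infty)$,
\begin{equation}
\label{eq:Lgamma}
\lim_{t\to\infty}\Fb(t+s)/\Fb(t)=e^{-\gamma s},\qquad s\in\mathbb R .
\end{equation}
The Pareto distribution, $\Fb(t)=t^{-\beta}$ for $t\ge1$, and the Weibull distribution, $\Fb(t)=\exp(-t^\beta)$ for $t\geq 0$ with $\beta<1$, have $\gamma=0$. Gamma distributions with unit rate have $\gamma=1$.

The limiting stable tail dependence function is
\begin{equation}
\label{eq:ell}
\ell(\xx)=\E\Big(\max_{i\le d}\ x_iB_ie^{\gamma W_i}/m_i\Big),\qquad
m_i=\E(B_ie^{\gamma W_i})=e^{\gamma^2\alpha_i^2/2}\,\Phi(\gamma\alpha_i\rho_{i^*,i}-c_i),
\end{equation}
where $\rho_{i^*,j}=\mathrm{Cor}(Z_i^*,Z_j)$. It is homogeneous and nondecreasing, and $\ell(\xx)\ge\max_ix_i$. This is the form predicted by Breiman's lemma \citep[compare][Proposition~1]{EOW}, and we do not claim it as new. The four limits of \citet[Propositions 1--4 of the first arXiv version]{KB} are evaluations of \eqref{eq:ell} with $\gamma=0$ or $\gamma=1$.

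\subsection{Errors for Block Maxima and Peaks-over-Thresholds}

The componentwise maxima of $n$ independent copies of \eqref{eq:model} have copula $C(\uu^{1/n})^n$. We measure the error of the EV approximation by
$$
\Delta_n=\sup_{\uu\in(0,1)^d}\big|C(\uu^{1/n})^n-\exp\{-\ell(-\log\uu)\}\big| .
$$
For threshold exceedances the relevant quantities are, with $\xx\in(0,n)^d$ and $0<A<n$,
$$
\ell_n(\xx)=n\{1-C(\mathbf 1-\xx/n)\},\qquad
\varepsilon_n(A)=\sup_{\ell(\xx)\le A}|\ell_n(\xx)-\ell(\xx)| .
$$
By Lemma~\ref{lem:red} in the Appendix, $\Delta_n\to0$ uniformly over a class of models if and only if $\varepsilon_n(A)\to0$ uniformly for every $A$. Our convergence criteria therefore apply to both approaches.

Fix $F_0$ and constants $a>0$, $c\ge0$ and $w_0\ge a$. For $2\le d\le\infty$, let $\MM_d$ be the class of all models \eqref{eq:model} of finite dimension at most $d$ with $\alpha_i\le a$ and $c_i\le c$. No restriction is placed on $\PP$. Define
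$$
r(d)=a\sqrt{2\log d},\qquad w=\E\Big\{\max_i\E(W_i\mid\ZZ^*)\Big\}.
$$
Then $0\le w\le\E\max_iW_i\le r(d)$. The number $w$ measures how much of the noise is explained by the truncation variables. Let $\MM_d^0$ consist of the models in $\MM_d$ with $w\le w_0$. This subclass contains both structures treated in dimension $d$ by \citet{KB} for an exponential factor: $w=0$ if $\ZZ$ and $\ZZ^*$ are independent, and $w\le a$ if $Z_1^*=\cdots=Z_d^*$.

We write $\Delta_n(\MM)$ for the supremum of $\Delta_n$ over a class $\MM$. The letter $K$ denotes positive constants that depend on $F_0,a,c,w_0$, but not on $n$, $d$ or the model.

\section{Extreme-value limits in growing dimension}
\label{sec:main}

\subsection{Conditions for uniform convergence}

Let $d_n\geq2$ be a sequence of dimensions and $r_n=r(d_n)$. For real $v>1$, let $t_v$ be the smallest solution of $\Fb(t)=1/v$, and put $L(t)=\log\Fb(t)+\gamma t$. Assumption \eqref{eq:Lgamma} says that $L$ is asymptotically constant on intervals of fixed length. For $\kappa\ge0$, we say that $\HH(\kappa)$ holds if
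$$
\sup_{-\kappa r_n\le s\le r_n}|L(t_{\theta n}+s)-L(t_{\theta n})|\to0\qquad\text{for every }\theta>0,
$$
with $s$ real and $0\cdot\infty=0$. This is an insensitivity condition of the kind used for long-tailed distributions \citep{FKZ}. We also need the condition
\begin{equation}
\label{eq:G}
n\Fb(r_n)\to\infty,
\end{equation}
which says that the largest noise term is smaller than the largest of $n$ copies of the factor.

\begin{prop}
\label{prop:main}
Assume \eqref{eq:Lgamma}.
\begin{enumerate}[i)]
\item For any sequence $d_n\le\infty$, $\Delta_n(\MM^0_{d_n})\to0$ if and only if $\HH(0)$ holds.
\item Let $d_n<\infty$. If \eqref{eq:G} holds and $\HH(\kappa)$ holds for some $\kappa>1/2$, then $\Delta_n(\MM_{d_n})\to0$. Conversely, if $\Delta_n(\MM_{d_n})\to0$, then \eqref{eq:G} holds and $\HH(\kappa)$ holds for every $\kappa<1/2$.
\item Let $d_n<\infty$. Suppose that $\gamma=0$, or that $d_n$ is nondecreasing with $\log d_{n^2}=O(\log d_n)$. Then $\Delta_n(\MM_{d_n})\to0$ if and only if \eqref{eq:G} and $\HH(0)$ hold.
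\end{enumerate}
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{appx:main}. \hfill$\Box$

\medskip
For constant $d_n$ all the conditions hold automatically, so the fixed-dimensional limits are recovered for every $\PP$. In general, the part of the window to the right of $t_n$ appears because the noise raises the thresholds by up to $r_n$. The part to the left is caused by truncation: a rare configuration of $\ZZ^*$ can produce an exceedance from a smaller value of the factor. The obvious bound on this effect is $r_n$. Its true extent is $r_n/2$, which we prove by hypercontractivity (Lemma~\ref{lem:rh}).

\begin{corol}
\label{cor:examples}
For finite $d_n$, $\Delta_n(\MM_{d_n})\to0$ if and only if
\begin{enumerate}[i)]
\item $\log d_n=o(n^{2/\beta})$, for a Pareto factor;
\item $\log d_n=o\{(\log n)^{2/\beta-2}\}$, for a Weibull factor with $\beta<1$;
\item $\log d_n=o\{(\log n)^2\}$, for a gamma factor with unit rate and shape $\beta\ne1$;
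\item $\log n-a\sqrt{2\log d_n}\to\infty$, for a unit exponential factor.
\end{enumerate}
In cases i)--iii), the same criteria apply to $\MM_{d_n}^0$.
\end{corol}

\noindent\textbf{Proof:} In the first three cases, $L(t)$ equals $-\beta\log t$, $-t^\beta$ and $(\beta-1)\log t-\log\Gamma(\beta)+o(1)$, respectively. Hence $\HH(0)$ is equivalent to $r_n$ being $o(n^{1/\beta})$, $o\{(\log n)^{1/\beta-1}\}$ and $o(\log n)$, respectively. In each case this implies $\HH(1)$ and \eqref{eq:G}. In the last case, \eqref{eq:G} is the stated condition, and it implies $\HH(1)$ because $L=0$ on $[0,\infty)$. \hfill$\Box$

\begin{corol}
\label{cor:free}
$\Delta_n(\MM_\infty^0)\to0$ if and only if $\gamma>0$ and $e^{\gamma t}\Fb(t)$ has a finite positive limit.
\end{corol}

\noindent\textbf{Proof:} For $r_n=\infty$, $\HH(0)$ is the Cauchy criterion for the convergence of $L(t)$. If $\gamma=0$, then $L(t)\to-\infty$. \hfill$\Box$

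\medskip
\noindent\textbf{Remark 1:} For heavy-tailed factors, \citet{KB} impose two conditions. The first is that $\Fb\{t_{n/k}+s(\log n)^{\alpha_0}\}\sim k/n$ for all $k>0$ and $s\in\mathbb R$, with some $\alpha_0\in(0,1/2)$. By monotonicity, this gives \eqref{eq:Lgamma} with $\gamma=0$, and it gives $\HH(0)$ whenever $r_n=O\{(\log n)^{\alpha_0}\}$. For $\gamma=0$, $\HH(0)$ implies \eqref{eq:G} (Appendix~\ref{appx:main}). Their second condition can therefore be dropped, and their limit holds uniformly for $\log d=O\{(\log n)^{2\alpha_0}\}$.

\medskip
\noindent\textbf{Remark 2:} The proof of sufficiency in Proposition~\ref{prop:main}~i) uses the dimension only through the bound $\E\max_iW_i\le r_n$. Suppose that the $W_i$ are values of a Gaussian random field whose supremum has finite mean. Then $w$ is bounded as well. The convergence is thus uniform over all finite sets of locations, for every factor satisfying \eqref{eq:Lgamma} and any dependence on the truncation field.

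\subsection{Rates of convergence}

We now determine the size of the error for the factors used by \citet{KB}.

\begin{prop}
\label{prop:exp}
Let $V_0$ be unit exponential.
\begin{enumerate}[i)]
\item For every model in $\MM_d$, with $\omega=\min\{r(d),\,w+3a\sqrt{\log n}\}$,
$$
\Delta_n\le\frac{2e^{-2}}{n}+\frac K{n^2}+\exp(-ne^{-\omega}/K).
$$
\item $\Delta_n(\MM^0_\infty)=2e^{-2}/n+O(n^{-2})$. Moreover, $\varepsilon_n(2\log n)\le n^{-2}$ for all models in $\MM_\infty^0$ and all $n\ge K$.
\item For $n\ge K$ and $2\le d<\infty$,
$$
K^{-1}\Big\{n^{-1}+\exp\big(-Kne^{-r(d)}\big)\Big\}\le\Delta_n(\MM_d)\le K\Big\{n^{-1}+\exp\big(-ne^{-r(d)}/K\big)\Big\}.
$$
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{appx:exp}. \hfill$\Box$

\medskip
The constant $2e^{-2}$ is the one found by \citet{HW} for the maximum of a univariate exponential sample. For the two special structures, an arbitrarily large dimension therefore costs nothing to first order. Under arbitrary dependence, the rate $1/n$ persists until $r(d)$ reaches $\log n-\log\log n$, up to an additive constant, and the approximation fails once $r(d)$ reaches $\log n$.

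\begin{prop}
\label{prop:heavy}
Let $V_0$ be Pareto, with $h_n=\beta n^{-1/\beta}$, or Weibull with $\beta<1$ and $h_n=\beta(\log n)^{1-1/\beta}$. For $n\ge K$ and $2\le d<\infty$,
$$
K^{-1}\min\big\{1,n^{-1}+h_n\sqrt{\log d}\big\}\le\Delta_n(\MM_d^0)\le\Delta_n(\MM_d)\le K\min\big\{1,n^{-1}+h_n\sqrt{\log d}\big\}.
$$
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{appx:heavy}. \hfill$\Box$

\medskip
For a Weibull factor with $\beta\ge2/3$, the Marshall--Olkin approximation thus fails to be uniform already when $d$ is a small power of $n$.

\medskip
\noindent\textbf{Remark 3:} Some of our lower bounds use singular matrices $\PP$. For fixed $n$ and $d$, both copulas in the definition of $\Delta_n$ depend continuously on $\PP$. Restricting to positive definite matrices therefore leaves $\Delta_n(\MM_d)$ unchanged.

\section{Conclusion}
\label{sec:conclusion}

We have determined how fast the dimension of the truncated factor model may grow while its EV approximation remains valid, and we have found the worst-case error for Pareto, Weibull and exponential factors. The results support the use of an exponential factor with independent or common truncation in very high dimensions, and they show that heavy-tailed Weibull factors can converge very slowly.

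One boundary case is not settled. If $\gamma>0$ and $d_n$ does not satisfy the growth condition in Proposition~\ref{prop:main}~iii), our necessary and sufficient conditions for the class $\MM_{d_n}$ differ at the single value $\kappa=1/2$. The lower bounds concern the worst case, and a particular model may do better. Total variation distance, which is the natural metric for likelihood inference, and models with several factors are left for future work.

\appendix
\section{Appendix}
\label{sec:appx}

Constants $K$ may now also depend on auxiliary parameters that are held fixed, such as $\kappa$ and $\delta$. They never depend on the cut-off $D$ used below.

\subsection{Standard facts}

The uniform convergence theorem and Potter's bounds \citep[Theorems 1.2.1 and 1.5.6]{BGT} give
\begin{gather}
L(t+s)-L(t)\to0\quad\text{as }t\to\infty,\text{ locally uniformly in }s,\label{eq:uct}\\
\Fb(t-s)\le K\Fb(t)e^{\gamma s+\delta|s|},\qquad t\ge0,\ s\in\mathbb R,\label{eq:potter}
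\end{gather}
for every $\delta>0$. For $s>t$, \eqref{eq:potter} follows from the case $s=t$ and $\Fb\le1$. By \eqref{eq:uct}, $L(t)=o(t)$, so $(\log n)/t_n\to\gamma$.

Let $\mathbf G$ be a centred Gaussian vector with variances at most $a^2$, and let $f$ be $1$-Lipschitz for the maximum norm. Then \citep[Theorems 5.5 and 5.6]{BLM}, for $s\in\mathbb R$ and $z\ge0$,
\begin{equation}
\label{eq:conc}
\E e^{s\{f(\mathbf G)-\E f(\mathbf G)\}}\le e^{s^2a^2/2},\qquad
\Pr\{f(\mathbf G)-\E f(\mathbf G)>z\}\le e^{-z^2/(2a^2)} .
\end{equation}
Write $\bar W=\max_iW_i$. If the $W_i$ are independent $N(0,a^2)$ variables, Mills' ratio gives
\begin{equation}
\label{eq:iid}
\Pr\{r(d)-1<\bar W\le r(d)\}\to1,\qquad d\to\infty .
\end{equation}
In that case \eqref{eq:conc} shows that $\E\bar W=r(d)+O(1)$, and that $|\bar W-r(d)|$ has exponential moments of every order, bounded uniformly in $d$.

If $(G,Z_i^*)$ is centred normal and $\mathrm{Var}(G)\le\sigma^2$, then
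\begin{equation}
\label{eq:tilt}
\E\{e^G\mathbf 1(Z_i^*>c)\}=e^{\mathrm{Var}(G)/2}\,\Phi\{\mathrm{Cov}(G,Z_i^*)-c\}\ge\Phi(-\sigma-c).
\end{equation}
In particular, $1/K\le m_i\le K$.

For a standard Gaussian vector $g$, an independent copy $g'$ and $\varrho\in(0,1)$, put $P_\varrho f(g)=\E\{f(\varrho g+\sqrt{1-\varrho^2}\,g')\mid g\}$. The hypercontractive inequality of \citet{Nelson} states that, for $p>1$,
\begin{equation}
\label{eq:nelson}
\|P_\varrho f\|_{p'}\le\|f\|_p,\qquad p'=1+(p-1)/\varrho^2 .
\end{equation}

Finally, define
$$
M(\yy)=\max\{W_i-y_i:B_i=1\},\qquad M^+(\yy)=\max_i(W_i-y_i),
$$
with $\max\emptyset=-\infty$. To each $\xx\in(0,n)^d$ we attach thresholds $\qq$ such that $n\Pr(Y_i>q_i)=x_i$. Then $\ell_n(\xx)=n\Pr(Y_i>q_i\text{ for some }i)$. An exceedance occurs if $V_0+M(\qq)>0$, and any other exceedance requires $M^+(\qq)>0$. Hence
\begin{equation}
\label{eq:exceed}
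0\le\ell_n(\xx)-n\E\Fb\{-M(\qq)\}\le n\Pr\{M^+(\qq)>0\}.
\end{equation}

\subsection{Three lemmas}

Let $g_n(v)=(1-v/n)_+^n$ and $b_n=\sup_{v\ge0}|e^{-v}-g_n(v)|$. Then $b_n=2e^{-2}/n+O(n^{-2})$ \citep{HW}.

\begin{lemma}
\label{lem:red}
The following hold for every model.
\begin{enumerate}[i)]
\item $\Delta_n\le b_n+\varepsilon_n(A)+e^{-A}$ for $0<A<n$.
\item $\Delta_n$ differs from $\sup_{\xx\in(0,n)^d}|e^{-\ell_n(\xx)}-e^{-\ell(\xx)}|$ by at most $3b_n$.
\item If $\vartheta=\ell(\mathbf 1)$ and $\tilde\xx=n(1-e^{-2/(\vartheta n)})\mathbf 1$, then
$$\Delta_n\ge2e^{-2}(1-1/\vartheta)/n-|\ell_n(\tilde\xx)-\ell(\tilde\xx)|-K/n^2 .$$
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} For $\xx\in(0,\infty)^d$, put $\tilde x_i=n(1-e^{-x_i/n})$, so that $C(e^{-\xx/n})^n=g_n\{\ell_n(\tilde\xx)\}$. Since $x_i\le\ell(\xx)$ and $(1-e^{-v})/v$ decreases, monotonicity and homogeneity give $n(1-e^{-\ell(\xx)/n})\le\ell(\tilde\xx)\le\ell(\xx)$. Thus $g_n\{\ell(\xx)\}\le g_n\{\ell(\tilde\xx)\}\le e^{-\ell(\xx)}$. It follows that $\Delta_n$ is within $b_n$ of
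$$
\sup_{\xx\in(0,n)^d}|g_n\{\ell_n(\xx)\}-g_n\{\ell(\xx)\}| ,
$$
which proves ii). The function $g_n$ is $1$-Lipschitz, so the difference in this supremum is at most $\varepsilon_n(A)$ when $\ell(\xx)\le A$. When $\ell(\xx)>A$, comparison with the point $A\xx/\ell(\xx)$ shows that both terms lie in $[0,e^{-A}+\varepsilon_n(A)]$. This proves i).

For iii), take $\xx=(2/\vartheta)\mathbf 1$. Then $\ell(\xx)=2$ and $\ell(\tilde\xx)=2-2/(\vartheta n)+O(n^{-2})$. Therefore $g_n\{\ell(\tilde\xx)\}=e^{-2}\{1-2(1-1/\vartheta)/n\}+O(n^{-2})$, uniformly in $\vartheta\ge1$. \hfill$\Box$

\medskip
The next lemma is a uniform version of Breiman's lemma. Integrands are taken to be zero where $\xi=-\infty$.

\begin{lemma}
\label{lem:breiman}
Let $\xi$ range over a family of $[-\infty,\infty)$-valued random variables such that $0<\E e^{\gamma\xi}<\infty$ and $\E e^{\gamma\xi+\delta|\xi|}\le K\E e^{\gamma\xi}$ for a fixed $\delta>0$. Then $\E\Fb(t-\xi)\sim\Fb(t)\E e^{\gamma\xi}$ as $t\to\infty$, uniformly over the family. In particular, uniformly over $i$ and over $\MM_\infty$,
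\begin{equation}
\label{eq:margin}
\Pr(Y_i>t)\sim m_i\Fb(t),\qquad t\to\infty .
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} On $\{|\xi|\le D\}$, use \eqref{eq:uct}. On $\{|\xi|>D\}$, \eqref{eq:potter} with $\delta/2$ bounds both $\Fb(t-\xi)/\Fb(t)$ and $e^{\gamma\xi}$ by $Ke^{-\delta D/2}e^{\gamma\xi+\delta|\xi|}$. Let $t\to\infty$ and then $D\to\infty$. For \eqref{eq:margin}, take $\xi=W_i$ if $B_i=1$ and $\xi=-\infty$ otherwise, and note that $\Pr(W_i>t)\le e^{-t^2/(2a^2)}=o\{\Fb(t)\}$. \hfill$\Box$

\medskip
By \eqref{eq:margin}, thresholds with $x_i/n\to0$ tend to infinity uniformly, and they satisfy $x_i\sim m_in\Fb(q_i)$.

The third lemma is the main step. Concentration does not apply to $M(\yy)$, which is a discontinuous function of the Gaussian vector. Comparing moments through hypercontractivity is a classical device; see \citet{Hit} for maxima of independent variables. What is needed here is a lower bound for $P_\varrho$ in the presence of truncation.

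\begin{lemma}
\label{lem:rh}
Let $\yy\in(-\infty,\infty]^d$ have a finite entry, and write $M=M(\yy)$ and $M^+=M^+(\yy)$.
\begin{enumerate}[i)]
\item $\E M^+\le\log\E e^M+w+K$.
\item For every $\kappa>1/2$ there is $\nu>1$, depending only on $\kappa$, such that
$$\E e^{\nu M}\le Ke^{(\nu-1)\kappa w}(\E e^M)^\nu .$$
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Let $\hat\WW=\E(\WW\mid\ZZ^*)$ and $\tilde\WW=\WW-\hat\WW$. Both are centred Gaussian with variances at most $a^2$, and $\tilde\WW$ is independent of $\ZZ^*$. Put $\hat M=\max_i\hat W_i$, so that $\E\hat M=w$.

i) Let $I$ be the first index attaining $\tilde M=\max_i(\tilde W_i-y_i)$. Then $e^M\ge e^{\tilde M}B_Ie^{\hat W_I}$. Conditioning on $\tilde\WW$ and using \eqref{eq:tilt} and Jensen's inequality, we get $\E e^M\ge\Phi(-a-c)e^{\E\tilde M}$. The claim follows because $M^+\le\tilde M+\hat M$.

ii) Choose $\varrho\in(0,1)$ with $1/(1+\varrho)<\kappa$. As $\nu\uparrow\varrho^{-2}$, the ratio $\nu(1-\varrho)/(\nu-1)$ tends to $1/(1+\varrho)$. We can therefore fix $\nu\in(1,\varrho^{-2})$ with
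\begin{equation}
\label{eq:nu}
\nu(1-\varrho)\le(\nu-1)\kappa .
\end{equation}
Next fix $p>1$ so large that $\mu=p'/p>\nu$, with $p'$ as in \eqref{eq:nelson}.

Condition on $\tilde\WW$, write $\ZZ^*$ and $\hat\WW$ as linear functions of a standard Gaussian vector $g$, and put $f=e^{M/p}$. Suppose that $M(g)$ is finite and is attained at $i$, so that $Z_i^*(g)>c_i$. If $Z_i^*(g')>c$, then
$$
Z_i^*\big(\varrho g+\sqrt{1-\varrho^2}\,g'\big)>\varrho c_i+(1-\varrho)c\ge c_i ,
$$
because $c\ge0$ and $\sqrt{1-\varrho^2}\ge1-\varrho$. The index $i$ is then still admissible at the new point, and
$$
M\big(\varrho g+\sqrt{1-\varrho^2}\,g'\big)\ge M(g)-(1-\varrho)\hat M(g)+\sqrt{1-\varrho^2}\,\hat W_i(g').
$$
Integrating over $g'$ with \eqref{eq:tilt} gives
$$
P_\varrho f\ge\Phi(-a-c)\exp\big[\{M-(1-\varrho)\hat M\}/p\big],
$$
and this also holds where $M=-\infty$. By \eqref{eq:nelson}, with norms taken in $g$, we obtain $\|e^{M-(1-\varrho)\hat M}\|_\mu\le K\|e^M\|_1$. Define $\mu'$ by $1/\nu=1/\mu+1/\mu'$. H\"older's inequality and \eqref{eq:conc} yield
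$$
\|e^M\|_\nu\le K\|e^M\|_1\,\|e^{(1-\varrho)\hat M}\|_{\mu'}\le Ke^{(1-\varrho)w}\|e^M\|_1 .
$$
It remains to integrate over $\tilde\WW$. The function $\psi=\log\E(e^M\mid\tilde\WW)$ is finite and $1$-Lipschitz in $\tilde\WW$ for the maximum norm. By \eqref{eq:conc} and Jensen's inequality, $\E e^{\nu\psi}\le Ke^{\nu\E\psi}\le K(\E e^M)^\nu$. Hence $\E e^{\nu M}\le Ke^{\nu(1-\varrho)w}(\E e^M)^\nu$, and \eqref{eq:nu} completes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:main}}
\label{appx:main}

For sufficiency, Lemma~\ref{lem:red}~i) reduces the problem to the following. Fix $A$, on which constants may depend in this subsection. Take any sequence of models in the class and any points $\xx$ with $\ell(\xx)\le A$, and show that $\ell_n(\xx)-\ell(\xx)\to0$. For necessity we use Lemma~\ref{lem:red}~ii): if $\Delta_n\to0$ and one of $\ell_n(\xx)$ and $\ell(\xx)$ is bounded, then their difference tends to zero.

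If $\gamma>0$, replacing $V_0$ by $\gamma V_0$ and $\alpha_i$ by $\gamma\alpha_i$ changes neither the model nor the conditions. In that case we assume $\gamma=1$. Then $t_n\sim\log n$ and $t_{\theta n}-t_n\to\log\theta$, and \eqref{eq:G} is equivalent to $t_n-r_n\to\infty$.

\paragraph{Sufficiency for $\gamma=1$.}
Put $v_n=0$ in case i). In case ii), put $v_n=\kappa r_n$, where we may assume $\kappa\le1$. In both cases $t_n-v_n\to\infty$, and Lemma~\ref{lem:rh}~ii) provides $\nu>1$ such that, for all $\yy$,
\begin{equation}
\label{eq:ui}
\E e^{\nu M(\yy)}\le Ke^{(\nu-1)v_n}\{\E e^{M(\yy)}\}^\nu .
\end{equation}
The hypothesis on $L$ and \eqref{eq:uct} give, for every fixed $D'$,
\begin{equation}
\label{eq:flat}
n\Fb(t_n-s)=e^s\{1+o(1)\}\quad\text{uniformly for }-r_n-D'\le s\le v_n+D'.
\end{equation}

Let $y_i=\log(m_i/x_i)$. Then $y_i\ge-K$ and $\ell(\xx)=\E e^{M(\yy)}$. Fix $D\ge1$ and let $S=\{i:y_i\le r_n+D\}$. By \eqref{eq:margin}, \eqref{eq:flat} and the monotonicity of $\Pr(Y_i>t)$, there are constants $\epsilon_n\to0$ such that, for large $n$,
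$$
|q_i-t_n-y_i|\le\epsilon_n\quad(i\in S),\qquad q_i\ge t_n+r_n+D-1\quad(i\notin S).
$$

We first remove the coordinates outside $S$; there are none if $r_n=\infty$. Put $\xi=\bar W-r_n-D+1$. By \eqref{eq:conc}, the removal changes $\ell(\xx)$ by at most $\E e^\xi\le Ke^{-D}$. By \eqref{eq:potter} with $\delta=1/2$, it changes $\ell_n(\xx)$ by at most
$$
n\Pr\{\max(V_0,0)+\xi>t_n\}\le Kn\E\Fb(t_n-\xi)\le K\E(e^{\xi/2}+e^{3\xi/2})\le Ke^{-D/2}.
$$

We may now assume that $S$ is nonempty. Let $M$ and $M^+$ be the maxima $M(\yy)$ and $M^+(\yy)$ restricted to $S$, so that $\E e^M\le A$. By \eqref{eq:exceed}, the remaining part of $\ell_n(\xx)$ lies between
$$
n\E\Fb(t_n-M+\epsilon_n)\quad\text{and}\quad n\E\Fb(t_n-M-\epsilon_n)+n\Pr(M^+>t_n-1).
$$
The last term tends to zero. In case i), Lemma~\ref{lem:rh}~i) gives $\E M^+\le K$, so the term is at most $n\exp\{-(t_n-K)^2/(2a^2)\}$. In case ii), a union bound with $\tau=t_n-K$ shows that it is at most
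$$
nd_ne^{-\tau^2/(2a^2)}=n\exp\{-(\tau-r_n)(\tau+r_n)/(2a^2)\},
$$
and here $\tau-r_n\to\infty$ and $\tau\sim\log n$.

It remains to compare $n\Fb(t_n-M\pm\epsilon_n)$ with $e^M$. On $\{-D\le M\le v_n+D\}$, their ratio tends to one uniformly by \eqref{eq:flat}. On $\{M<-D\}$, both are at most $2e^{-D}$ for large $n$. On $\{M>v_n+D\}$, apply \eqref{eq:potter} at the point $t_n-v_n$ with $\delta=(\nu-1)/2$. Both quantities are then at most
$$
Ke^{M+\delta(M-v_n)}\le Ke^{-\delta D}e^{\nu M-(\nu-1)v_n},
$$
whose expectation is at most $Ke^{-\delta D}$ by \eqref{eq:ui}. Altogether,
$$
\limsup_{n\to\infty}|\ell_n(\xx)-\ell(\xx)|\le K(e^{-D/2}+e^{-\delta D}),
$$
and we let $D\to\infty$.

\paragraph{Sufficiency for $\gamma=0$.}
We show that $\HH(0)$ alone implies \eqref{eq:G}, $\HH(1)$ and $\Delta_n(\MM_{d_n})\to0$. Note that $\HH(0)$ forces $r_n<\infty$ for large $n$. Together with \eqref{eq:uct}, it gives $\Fb(t_{\theta n}+r_n+D)\sim1/(\theta n)$ for every fixed $D$. Hence
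\begin{equation}
\label{eq:gap}
t_{\theta'n}-t_{\theta n}-r_n\to\infty\qquad\text{whenever }\theta<\theta'.
\end{equation}
In particular, $t_{\theta n}>r_n$ eventually for every $\theta$, which is \eqref{eq:G}.

Fix $A'$, $D$ and $\epsilon>0$. By \eqref{eq:gap}, any fixed number of the points $t_{n/(j\epsilon)}$, $j=1,2,\ldots$, are eventually more than $r_n+D$ apart. So if $n\Fb(t)\le A'$ and $j\epsilon\le n\Fb(t)<(j+1)\epsilon$, then $n\Fb(t-r_n-D)\le(j+2)\epsilon$ and $n\Fb(t+r_n+D)\ge(j-2)\epsilon$. This proves that
\begin{equation}
\label{eq:U}
\sup_{t:\,n\Fb(t)\le A'}n\{\Fb(t-r_n-D)-\Fb(t+r_n+D)\}\to0,
\end{equation}
and hence $\HH(1)$.

Let $Q=\min\{q_i:B_i=1\}$, with $\min\emptyset=\infty$, and let $R=\max_i|W_i|$. By \eqref{eq:margin}, we have $n\Fb(q_i)\le K$ and $\ell(\xx)=n\E\Fb(Q)+o(1)$. By \eqref{eq:U}, also $n\Fb(q_i-r_n)\le K$. Thus $(\min_iq_i-r_n)/\log n\to\infty$, and \eqref{eq:conc} shows that the right-hand side of \eqref{eq:exceed} tends to zero.

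Since $|M(\qq)+Q|\le R$ when $Q<\infty$, it suffices to show that
$$
n\E\{\Fb(Q-R)-\Fb(Q+R)\}\to0 .
$$
The contribution of $\{R\le r_n+D\}$ tends to zero by \eqref{eq:U}. On the complement, \eqref{eq:potter} gives $n\Fb(Q-R)\le Ke^{R-r_n}\le Ke^{-D}e^{2(R-r_n)}$. Now $R$ is the larger of two variables distributed as $\bar W$, so $\E e^{2(R-r_n)}\le K$ by \eqref{eq:conc}. Letting $D\to\infty$ finishes this case.

\paragraph{Necessity of $\HH(0)$.}
Assume that $\Delta_n(\MM_{d_n}^0)\to0$. Fix $\theta$ and take any real numbers $s_n\in[0,r_n]$. The increments of $r(\cdot)$ are bounded, so there are integers $1\le k_n\le d_n$ with $|r(k_n)-s_n|\le K$. Take $k_n$ independent variables $Z_i$, independent of $\ZZ^*$, with $\alpha_i=a$ and $c_i=-\infty$. This model has $w=0$.

Set all thresholds equal to $q=t_{\theta n}+s_n$, and let $\xi=\bar W-s_n$. The exponential moments of $|\xi|$ are uniformly bounded, so Lemma~\ref{lem:breiman} gives
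\begin{align*}
\ell_n(\xx)&=n\E\Fb(t_{\theta n}-\xi)\sim\theta^{-1}\E e^{\gamma\xi},\\
\ell(\xx)&=(x_1/m_1)\E e^{\gamma\bar W}\sim e^{L(q)-L(t_{\theta n})}\,\theta^{-1}\E e^{\gamma\xi}.
\end{align*}
The first quantity is bounded away from zero and infinity. Hence $L(q)-L(t_{\theta n})\to0$, which proves $\HH(0)$.

\paragraph{Necessity of \eqref{eq:G}.}
Take $d$ independent variables $Z_i$, with $Z_i^*=-Z_i$, $\alpha_i=a$ and $c_i=0$. Set all thresholds equal to $r(d)-1$, and let $d\ge K$. Since $B_ie^{\gamma W_i}\le1$, \eqref{eq:margin} and \eqref{eq:potter} give $\ell(\xx)\le x_1/m_1\le Kn\Fb\{r(d)\}$. On the other hand, $Y_i=W_i$ whenever $W_i>0$, so $\ell_n(\xx)\ge n/2$ by \eqref{eq:iid}. Lemma~\ref{lem:red}~ii) yields
\begin{equation}
\label{eq:lowG}
\Delta_n(\MM_d)\ge\exp[-Kn\Fb\{r(d)\}]-e^{-n/2}-3b_n,\qquad d\ge K .
\end{equation}
If $n\Fb(r_n)$ is bounded along a subsequence, then $d_n\to\infty$ along it, and \eqref{eq:lowG} prevents convergence.

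\paragraph{Necessity of $\HH(\kappa)$ for $\kappa<1/2$.}
Assume that $\Delta_n(\MM_{d_n})\to0$. We already know that $\HH(0)$ and \eqref{eq:G} hold. For $\gamma=0$ we have shown that $\HH(1)$ follows, so let $\gamma=1$. By \eqref{eq:uct}, it suffices to prove that $L(t_n-s)-L(t_n)\to0$ for every sequence $s=s_n\in[0,\kappa r_n]$. Bounded subsequences are covered by \eqref{eq:uct}, so we may assume that $s\to\infty$. Write $r=r_n$.

Define $z$ by $\Phi(-z)=e^{-s}$, so that $z^2\sim2s$, and put $\sigma=r/z$. Let $Z_1,\ldots,Z_{d_n}$ and $N$ be independent standard normal variables, and take
$$
\alpha_i=a,\qquad c_i=0,\qquad Z_i^*=(\sigma N-W_i)/(\sigma^2+a^2)^{1/2}.
$$
Thus $B_i=\mathbf 1(W_i<\sigma N)$ and $\Pr(\sigma N>r)=e^{-s}$. Put $\xi=\max\{W_i:B_i=1\}-r$.

The hazard rate of $\sigma N$ is increasing, and its value at $r$ is asymptotic to $z^2/r\sim2s/r$. Fix $b\in(2\kappa,1)$. For large $n$ and all $v\ge0$, we have
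\begin{align*}
\Pr(\xi>-v)&\le\Pr(\sigma N>r-v)\le e^{-s}e^{bv},\\
\Pr(\xi>v)&\le\Pr(\sigma N>r)\Pr(\bar W>r+v)\le e^{-s}e^{-v^2/(2a^2)},\\
\Pr(|\xi|\le1)&\ge\Pr(\sigma N>r)\Pr(r-1<\bar W\le r)\ge e^{-s}/2 .
\end{align*}
Consequently $1/K\le e^s\E e^\xi\le K$, and $e^s\E e^{\xi+\delta|\xi|}\le K$ for $\delta=(1-b)/2$. Lemma~\ref{lem:breiman} therefore applies to $\xi$.

Set all thresholds equal to $q=t_n+r-s$. By \eqref{eq:G}, $q-r=t_n-s\ge t_n/2$ for large $n$, so $n\Pr(\bar W>q)\to0$. From \eqref{eq:exceed} and Lemma~\ref{lem:breiman},
$$
\ell_n(\xx)=n\E\Fb(t_n-s-\xi)+o(1)=e^{L(t_n-s)-L(t_n)}\,e^s\E e^\xi\,\{1+o(1)\}+o(1).
$$
From \eqref{eq:margin} and $\HH(0)$,
$$
\ell(\xx)=(x_1/m_1)e^r\E e^\xi\sim n\Fb(q)e^r\E e^\xi\sim e^s\E e^\xi .
$$
The last quantity is bounded away from zero and infinity, so $L(t_n-s)-L(t_n)\to0$. Parts i) and ii) are now proved.

\paragraph{Part iii).}
Necessity follows from ii), and sufficiency for $\gamma=0$ was shown above. For $\gamma=1$, we check that \eqref{eq:G} and $\HH(0)$ imply $\HH(3/4)$.

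Let $t\in[t_n-3r_n/4,t_n]$. For large $n$ we have $t\ge t_n/4$. Let $k$ be the largest integer with $t_k\le t$. Then $t-t_k\le1$ and $k^8\ge n$ for large $n$. The growth condition gives $r_n\le K'r_k$, where $K'$ does not depend on $n$ or $t$. Hence
$$
[t,\,t+r_n/K']\subset[t_k,\,t_k+r_k+1].
$$
By $\HH(0)$ and \eqref{eq:uct}, the oscillation of $L$ on this interval tends to zero, uniformly in $t$. A bounded number of such intervals covers $[t_n-3r_n/4,t_n]$. This gives $\HH(3/4)$ for $\theta=1$, and \eqref{eq:uct} extends it to every $\theta$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:exp}}
\label{appx:exp}

i) We may assume that $n$ is large. Let $A=\min\{2\log n,\ ne^{-\omega}/K_1\}$, where the constant $K_1$ is chosen below. By Lemma~\ref{lem:red}~i), it suffices to prove that $\varepsilon_n(A)\le n^{-2}$.

Let $\ell(\xx)\le A$ and $q_0=\min_iq_i$. By \eqref{eq:margin}, there is a constant $K_2$, independent of $K_1$, such that
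$$
q_0\ge\log(n/A)-K_2\ge(\log n)/2 .
$$
Put $x_i^*=nm_ie^{-q_i}$, $M=M(\qq)$ and $M^+=M^+(\qq)$, so that $\ell(\xx^*)=n\E e^M$. Given $(\ZZ,\ZZ^*)$, the probability of an exceedance is $e^M$ if $M^+\le0$, and it is one otherwise. Since $M\le M^+$,
\begin{equation}
\label{eq:experr}
|\ell_n(\xx)-\ell(\xx^*)|\le n\E\{e^{M^+}\mathbf 1(M^+>0)\}\le n\inf_{s\ge1}\E e^{sM^+}.
\end{equation}
Applying this bound to the single coordinate $i$, with $s=q_i/a^2$, gives
$$
|x_i/x_i^*-1|\le K\exp\{q_i-q_i^2/(2a^2)\}\le n^{-3}.
$$
By monotonicity and homogeneity, $\ell(\xx^*)\le2A$ and $|\ell(\xx^*)-\ell(\xx)|\le2An^{-3}$.

It remains to bound \eqref{eq:experr}. Suppose first that $\omega=r(d)$. Then $q_0-\omega\ge\log K_1-K_2\ge16a^2$ if $K_1$ is large enough. With $s=q_0/a^2$,
$$
\E e^{sM^+}\le de^{-q_0^2/(2a^2)}=\exp\{-(q_0-\omega)(q_0+\omega)/(2a^2)\}\le n^{-4}.
$$
Suppose next that $\omega=w+3a\sqrt{\log n}$. If $K_1$ is large enough, Lemma~\ref{lem:rh}~i) gives
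$$
\E M^+\le\log(2A/n)+w+K\le-3a\sqrt{\log n}.
$$
Then \eqref{eq:conc} with $s=3\sqrt{\log n}/a$ yields $\E e^{sM^+}\le n^{-9/2}$. In both cases, $\varepsilon_n(A)\le(1+4\log n)n^{-3}\le n^{-2}$.

ii) If $w\le w_0$, then $A=2\log n$ for large $n$. This gives the bound on $\varepsilon_n$ and the upper bound on $\Delta_n$. For the lower bound, take $d$ independent variables $Z_i$, independent of $\ZZ^*$, with $\alpha_i=a$ and $c_i=-\infty$. Then $\vartheta=\E e^{\bar W-a^2/2}\to\infty$ as $d\to\infty$, and Lemma~\ref{lem:red}~iii) applies.

iii) The upper bound follows from i). For the lower bound, we first show that, for any $F_0$ satisfying \eqref{eq:Lgamma},
\begin{equation}
\label{eq:low1n}
\Delta_n(\MM_2^0)\ge1/(Kn),\qquad n\ge K .
\end{equation}
Take $Z_1=Z_2$, $\alpha_i=a$ and $c_i=0$, with $Z_1,Z_1^*,Z_2^*$ independent. Then $\vartheta=3/2$. The point $\tilde\xx$ of Lemma~\ref{lem:red}~iii) has a common threshold $q\ge(\log n)/K$. By \eqref{eq:exceed}, both $\ell_n(\tilde\xx)$ and $\ell(\tilde\xx)=3\tilde x_1/2$ are within $Kn\Pr(W_1>q)=O(n^{-2})$ of $(3n/4)\E\Fb(q-W_1)$. This proves \eqref{eq:low1n}.

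For $d\ge K$, add a large multiple of \eqref{eq:low1n} to \eqref{eq:lowG}. For $d<K$, the exponential term in iii) is at most $1/n$ for large $n$, and \eqref{eq:low1n} suffices. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:heavy}}
\label{appx:heavy}

The hazard rate of $V_0$ is $h(t)=\beta/t$ or $h(t)=\beta t^{\beta-1}$, and $h_n=h(t_n)$. On $[1,\infty)$, both $h$ and the density of $V_0$ are decreasing, and $th(t)\ge\beta$. Write $r=r(d)$, which is bounded away from zero, and put $\eta=n^{-1}+rh_n$.

\paragraph{Upper bound.}
We may assume that $\eta$ is smaller than a suitable constant. Let $A=\log(1/\eta)\le\log n$ and $1\le\lambda\le A$, and suppose that $\ell(\xx)\le\lambda$. By \eqref{eq:margin}, all thresholds are at least $\tau=t_{n/(K_1\lambda)}$ for some constant $K_1$. The explicit quantiles give
$$
\tau\ge(\log n)/2,\qquad h^*:=h(\tau/2)\le K\lambda^{1/\beta}h_n .
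$$
Thus $rh^*\le KA^{1/\beta}\eta$ is small, and so is $r/\tau\le rh^*/(2\beta)$.

Define $Q$ and $R$ as in the proof for $\gamma=0$. We have $\E R\le r(2d)\le\sqrt2\,r\le\tau/4$, so \eqref{eq:conc} gives
$$
\Pr(R>\tau/2)\le n^{-2},\qquad \E(e^{h^*R}-1)\le Krh^* .
$$
If $t\ge\tau$ and $|s|\le t/2$, then $|\Fb(t-s)/\Fb(t)-1|\le e^{h^*|s|}-1$. On $\{R\le\tau/2\}$ we have $M^+(\qq)<0$, so the conditional probability of an exceedance is $\Fb\{-M(\qq)\}$. Since $n\Fb(Q)\le K_1\lambda$, it follows that
$$
|\ell_n(\xx)-n\E\Fb(Q)|\le K\lambda rh^*+n^{-1}.
$$
For a single coordinate, split instead according to whether $|W_i|\le q_i/2$. For large $n$, we have $\Pr(|W_i|>q_i/2)\le2e^{-q_i^2/(8a^2)}\le\Fb(q_i)/n$. Hence
$$
\Big|\frac{x_i}{m_in\Fb(q_i)}-1\Big|\le K(rh^*+n^{-1}),
\qquad\text{so}\qquad
|\ell(\xx)-n\E\Fb(Q)|\le K\lambda(rh^*+n^{-1}).
$$
We conclude that $\varepsilon_n(\lambda)\le K\lambda^{1+1/\beta}\eta\le1$ for $1\le\lambda\le A$.

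If $\ell(\xx)\le A$, take $\lambda=\max\{1,\ell(\xx)\}$ to obtain
$$
|e^{-\ell_n(\xx)}-e^{-\ell(\xx)}|\le e^{2-\lambda}\varepsilon_n(\lambda)\le K\eta .
$$
If $\ell(\xx)>A$, comparison with $A\xx/\ell(\xx)$ shows that both exponentials are at most $e^{1-A}=e\eta$. Lemma~\ref{lem:red}~ii) now gives $\Delta_n\le K\eta$.

\paragraph{Lower bound.}
Take $d$ independent variables $Z_i$, independent of $\ZZ^*$, with $\alpha_i=a$ and $c_i=-\infty$. Set all thresholds equal to $t_n$. Then $\ell(\xx)=n\E\Fb(t_n-W_1)\le2$ for large $n$, and $\ell_n(\xx)=n\E\Fb(t_n-\bar W)$.

The event $\{W_1\le0,\ \bar W\ge r/2\}$ has positive probability for each $d\geq2$. This probability tends to $1/2$ by \eqref{eq:iid}, so it is at least $1/K$. Put $v=\min(r/2,t_n-1)$. Since the density is decreasing on $[1,\infty)$,
$$
\ell_n(\xx)-\ell(\xx)\ge\frac nK\{\Fb(t_n-v)-\Fb(t_n)\}\ge\frac{vh_n}K\ge\frac{\min(rh_n,\beta)}{2K}.
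$$
Lemma~\ref{lem:red}~ii) gives $\Delta_n(\MM_d^0)\ge\min(1,rh_n)/K-3b_n$. Adding a large multiple of \eqref{eq:low1n} completes the proof. \hfill$\Box$

\end{document}
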